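\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, fullpage}
\theoremstyle{definition}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newcommand{\ones}{\mathbf 1}
\newcommand{\Expect}{\mathop{\bf E{}}}
\newcommand{\Kloc}{K^{\mathrm{loc}}}

\title{Fair Ordering and the Limits of Uncertainty Principles\\ for Maximal Extractable Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fair ordering protocol leaves a set of valid orderings of $n$ transactions, and whoever chooses among them can extract value.
Chitra used an uncertainty principle to bound the ratio between the maximum and the mean of a nonnegative payoff of degree $s$ by roughly $\binom ns^2 s!$.
We ask how far this bound can be improved when the mean is taken over the best payoff-independent lottery on the valid orderings.
In this form, the bound holds for every set of orderings.
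We show that it is optimal in the worst case, up to a factor $2^{O(s)}$, for the rule that orders two transactions when $q$ of $d$ validators agree, whenever $(d+1)/2<q<d$.
Four validators suffice.
Under unanimity, with $s$ and $d\ge3$ fixed, the exponent $2s$ of $n$ can be lowered by at most $1/(d-1)$.
We attain this improvement for sums of nonnegative payoffs that each depend on the positions of $s$ transactions, a class that includes every nonnegative payoff of degree one.
For these rules, requiring any two valid orderings to agree in $t$ positions only replaces $n$ by $n-t$.
\end{abstract}

\section{Introduction}
Maximal extractable value (MEV) arises in part from the freedom to order the transactions in a block.
One way to measure it is to compare the payoff of the best ordering with that of a random ordering~\cite{ACDK23}.
If a protocol permits only some orderings, both the maximum and the mean change.
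It is not clear in advance whether the restriction brings them closer together.

\paragraph{Fair Ordering.}
Fair ordering protocols derive precedence constraints from the times at which validators receive transactions.
Some count votes on pairs of transactions~\cite{KZGJ20, KDLJK23}, while others compare ranges of timestamps~\cite{ZSCZA20, Kur20}.
In both cases the constraints form a partial order, which may have many linear extensions.
A protocol can keep the remaining choice away from the block producer by drawing an extension from a lottery.
A general purpose protocol must choose this lottery without knowing the payoffs of its applications.

\paragraph{Uncertainty Principles.}
Chitra~\cite{Chi23} proposed to control unfairness through the Fourier degree of the payoff.
Using an uncertainty principle for finite groups~\cite{WW21}, he showed that a nonnegative $f$ of degree $s$ on $S_n$ satisfies
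\begin{equation}\label{eq:chitra}
\frac{\max f}{\Expect[f]}\le e^{O(\sqrt s)}\binom ns^2 s!.
\end{equation}
His upper bound is stated more generally, for the restriction of $f$ to any set $A$ of orderings that pairwise agree in $t\ge s$ positions.
However, the proof estimates the spectrum of $f$ rather than that of $f\ones_A$, and the restricted statement fails even for uniform sampling from $A$ (see~\S\ref{sec:payoffs}).
This leaves the question of what ratio a well-chosen lottery can guarantee under fair ordering.

\paragraph{This Paper.}
We call the best guarantee the \emph{price} of the set of valid orderings.
A standard determinant argument shows that the price is at most $\binom ns^2s!$, which repairs the restricted form of~\eqref{eq:chitra}.
Our first main result is that this bound is optimal up to $2^{O(s)}$ for every quorum $q$ of $d$ validators with $(d+1)/2<q<d$.

Our second main result is that unanimity behaves differently.
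For fixed $s$ and $d\ge3$, its worst case price is $\Theta(n^{2s-1/(d-1)})$ on \emph{$s$-local} payoffs.
These are sums of nonnegative terms, each depending on the positions of $s$ transactions.
The lower bound applies to the larger class of all nonnegative payoffs of degree $s$.
We prove the matching upper bound for that class only when $s=1$.

The upper bound rests on a combinatorial statement.
For fixed $s$ and $d\ge3$, every $n$-element poset of dimension at most $d$~\cite{DM41} has a list of $O(n^{2s-1/(d-1)})$ linear extensions that realizes every feasible way of positioning $s$ elements.
This order of growth is optimal.
Earlier work characterizes when one such positioning is feasible~\cite{DD85, CPP23} and computes lotteries over constrained rankings that protect the worst-off participant~\cite{GB21}.
We know of no earlier determination of the size of such a list.

\paragraph{Notation.}
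Transactions are indexed by $[n]=\{1,\ldots,n\}$, and $\pi(x)$ is the position of transaction $x$ in the ordering $\pi\in S_n$.
We write $(m)_s=m(m-1)\cdots(m-s+1)$.
In a poset, $D(x)=\{y:y\preceq x\}$.
Constants in $O$, $\Omega$ and $\Theta$ may depend on $s$ and $d$, except that those in exponents are absolute.

\section{Background}
\subsection{Ordering Rules}
Each rule below produces a poset $P$ on the transactions.
Its \emph{valid set} $A\subseteq S_n$ is the set of linear extensions of $P$.
We assume that all validators are honest and report every transaction, so our lower bounds need no misbehavior.

\paragraph{Quorum rules.}
Each of $d\ge2$ validators reports an ordering.
Given an integer $q$ with $d/2<q\le d$, draw an edge $x\to y$ if at least $q$ validators put $x$ before $y$.
Set $x\prec y$ if there is a directed path from $x$ to $y$ and none from $y$ to $x$.
Thus transactions on a common Condorcet cycle may be executed in any order.
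This formalizes the description of fair ordering in~\cite[\S2.5]{Chi23}.
We call the case $q=d$ \emph{unanimity} and the case $2q=d+1$ \emph{odd majority}.
Quorums with $(d+1)/2<q<d$ are \emph{intermediate}.

\paragraph{The timestamp rule.}
Each transaction has a closed interval, spanned by its reported arrival times.
Set $x\prec y$ if the interval of $x$ ends strictly before that of $y$ begins.

\subsection{Payoff Functions}\label{sec:payoffs}
A \emph{placement} is a set $E$ of pairs $(x,p)$ with distinct transactions $x$ and distinct positions $p$.
An ordering $\pi$ \emph{satisfies} $E$ if $\pi(x)=p$ for all $(x,p)\in E$, and $\ones_E$ is the indicator of this event.
The placement is \emph{feasible} if some valid ordering satisfies it.

A \emph{payoff} is a nonnegative function on $S_n$.
It has \emph{degree at most $s$} if it can be written as
\[
f=\sum_{|E|\le s}c_E\ones_E .
\]
Equivalently, its Fourier transform is supported on partitions $\lambda$ with $\lambda_1\ge n-s$~\cite{EFP11}.
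It is \emph{$s$-local} if the $c_E$ can be taken to be nonnegative.
Placements of size exactly $s$ suffice in both definitions, since the indicator of a smaller placement is a sum of indicators of larger ones.

\paragraph{Example: Bundles.}
A fixed reward for executing a front-run, a user trade and a back-run consecutively is $3$-local, as is any sum of such rewards.
Profits that depend on an entire price path need not be local.

\paragraph{Example: Degree one.}
Every payoff $f=\sum c_{xp}\ones_{\pi(x)=p}$ of degree one is $1$-local (see also~\cite{EFP11}).
Indeed, duality for the assignment problem gives numbers with $u_x+v_p\le c_{xp}$ and $\sum u_x+\sum v_p=\min f$.
Hence
\[
f=\min f+\sum_{x,p}(c_{xp}-u_x-v_p)\ones_{\pi(x)=p}.
\]
The corresponding statement is false in degree two~\cite{Fil17}.

\paragraph{Fairness Functionals.}
A \emph{lottery} is a probability distribution $\mu$ on $A$.
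The \emph{price} of $A$ is
\[
K_s(A)=\inf_\mu\ \sup_f\ \frac{\max_{\pi\in A}f(\pi)}{\Expect_\mu[f]},
\]
where $f$ ranges over payoffs of degree at most $s$ that are not identically zero on $A$.
Restricting to $s$-local payoffs defines $\Kloc_s(A)$.
Thus $\Kloc_s(A)\le K_s(A)$, with equality when $s=1$.

The functional $\Lambda^\star(f,A)$ of~\cite{Chi23} has the same numerator and the denominator $\frac1{n!}\sum_{\pi\in A}f(\pi)$.
This is at most the uniform mean on $A$, so our lower bounds also apply to $\sup_f\Lambda^\star(f,A)$.

The choice of lottery matters.
Let $P$ consist of a fixed prefix of $t$ transactions followed by two unrelated chains of length $k$.
Let $f$ indicate that the last element of the first chain has position $t+k$.
This payoff has degree one and is nonzero on exactly one valid ordering.
Uniform sampling from $A$ therefore gives the ratio $\binom{2k}k$, and $\Lambda^\star(f,A)=n!$.
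Both exceed the right side of~\eqref{eq:chitra} when $t=k$ is large.

\subsection{$t$-intersecting sets of linear extensions}
A set $A$ is \emph{$t$-intersecting} if any two of its members agree in at least $t$ positions.
From now on,
\[
m=n-t,\qquad 1\le s\le m.
\]
Taking $t=0$ imposes no condition.
Call a transaction \emph{movable} if it is incomparable with some other transaction.

\begin{claim}\label{c:movable}
If the linear extensions of $P$ are $t$-intersecting, then at most $2m$ transactions are movable.
\end{claim}

The proof is in Appendix~\ref{a:movable}.
Every other transaction occupies the same position in all valid orderings.
Deleting these transactions and their positions identifies $A$ with the linear extensions of the poset induced on the movable ones.
Feasible placements become feasible placements of no greater size.

\section{Main Results}
The table gives the worst case of $\Kloc_s(A)$ over all inputs with a $t$-intersecting valid set.
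Here $s$ and $d\ge3$ are fixed and $m$ is large.
The first row also holds for $K_s(A)$, as does every row when $s=1$.

\begin{center}
\begin{tabular}{ll}
\hline
Rule & Worst case price for $s$-local payoffs\\
\hline
Intermediate quorum & $\Theta(m^{2s})$\\
Unanimity & $\Theta(m^{2s-1/(d-1)})$\\
Timestamps & $\Omega(m^{2s-1})$ and $O(m^{2s-1}\log m)$\\
Odd majority & $(m)_s$\\
\hline
\end{tabular}
\end{center}

\paragraph{Upper Bound.}
We first recover~\eqref{eq:chitra} for arbitrary sets of orderings.

\begin{claim}\label{c:general}
Every nonempty $A\subseteq S_n$ satisfies $K_s(A)\le\binom ns^2s!$.
If $A$ is the set of linear extensions of a poset and is $t$-intersecting, then
\[
K_s(A)\le s!\left(\frac{6m}{s}\right)^{2s}.
\]
\end{claim}

The proof, in Appendix~\ref{a:general}, uses only the dimension of the space of payoffs.
For local payoffs, three of the rules allow a smaller exponent.

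\begin{claim}\label{c:upper}
Suppose that the valid set $A$ is $t$-intersecting and $m\ge2$.
\begin{enumerate}
\item[(a)] Under unanimity, $\Kloc_s(A)=O(m^{2s-1/(d-1)})$ if $d\ge3$, and $\Kloc_s(A)=O(m^{2s-1}\log^2m)$ if $d=2$.
\item[(b)] Under the timestamp rule, $\Kloc_s(A)=O(m^{2s-1}\log m)$.
\item[(c)] Under odd majority, $\Kloc_s(A)\le(m)_s$.
\end{enumerate}
In (a) and (b), there is a list of valid orderings of the stated size such that every feasible placement of size $s$ is satisfied by a member of the list.
\end{claim}

We outline (a) here and prove the claim in Appendix~\ref{a:upper}.
Between any two prescribed positions, a placement must leave room for the transactions that are forced to lie there.
Few placements leave almost no spare room, so each of those can have its own ordering.
When there is spare room, we vary one transaction at an end of the tightest window, among transactions to which $d-1$ of the validators give similar ranks.
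Many of the resulting placements can then be satisfied at once.
The two cases balance when the spare room is about $m^{1-1/(d-1)}$.

\paragraph{Lower Bound.}
For intermediate quorums, Claim~\ref{c:general} is optimal up to a factor $2^{O(s)}$ over the whole range of parameters.

\begin{claim}\label{c:quorum}
Let $(d+1)/2<q<d$ and $1\le s\le m$.
There are validator orderings whose valid set $A$ is $t$-intersecting and satisfies
\[
K_s(A)\ge\Kloc_s(A)\ge s!\left(\frac{m}{52s}\right)^{2s}.
\]
The quorum graph of this input is acyclic.
\end{claim}

The exponents in Claim~\ref{c:upper} are also optimal.

\begin{claim}\label{c:lower}
For each of the following rules, some input has a $t$-intersecting valid set $A$ with the stated price.
\begin{enumerate}
\item[(a)] Under unanimity with $d\ge2$, $\Kloc_s(A)=\Omega(m^{2s-1/(d-1)})$.
\item[(b)] Under the timestamp rule, $\Kloc_s(A)=\Omega(m^{2s-1})$.
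\item[(c)] Under odd majority with $d,m\ge3$, $\Kloc_s(A)\ge(m)_s$.
\end{enumerate}
\end{claim}

Both proofs, in Appendix~\ref{a:lower}, construct many feasible placements of which no two can hold together.
In the main constructions, each of many transactions has a large set of required predecessors, and these sets are far apart.
Executing one such transaction early leaves no room to execute another early.

\paragraph{Examples.}
Consider arbitrary payoffs of degree one.
With three validators, the worst case price is $m$ under majority and $\Theta(m^{3/2})$ under unanimity.
With four validators, it is $\Theta(m^2)$ for a quorum of three and $\Theta(m^{5/3})$ under unanimity.
With five, quorums of three, four and five give the exponents $1$, $2$ and $7/4$.
The price is therefore not monotone in the quorum.

\subsection{Implications for MEV}
With no ordering constraints, the uniform lottery guarantees the ratio $(n)_s$ for $s$-local payoffs.
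For fixed $s$, Claim~\ref{c:quorum} shows that fair ordering can square this quantity, up to a constant, however the remaining ties are randomized.
The payoff responsible is a single reward for putting $s$ transactions in prescribed positions.
This is a statement about the relative advantage of controlling the order, since the maximum payoff itself cannot grow when orderings are removed.

\subsection{Implications for Fair Ordering}
The sampling analogy in~\cite{Chi23} suggests a transition when the intersection number $t$ passes the degree $s$.
For the quorum rules in the table, the worst case price has no such transition: it has the same order at $t=0$ and at $t=n/2$.
The exponent is determined by the way votes are aggregated.
Condorcet cycles are not the cause of a large price either, since the examples in Claim~\ref{c:quorum} have none.

\section{Conclusion}
With a suitable lottery, the bound of~\cite{Chi23} holds for every set of valid orderings.
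Its exponent cannot be improved for intermediate quorums.
Under unanimity it can be improved by at most $1/(d-1)$, and this improvement is attained for local payoffs.
For general payoffs of degree $s\ge2$ under unanimity, our results leave the exponent between $2s-1/(d-1)$ and $2s$.
It also remains open how large the price is for typical network delays, as opposed to worst case arrival orders.

\appendix
\section{Proof of Claim~\ref{c:movable}}\label{a:movable}
Fix a valid ordering $\pi$.
For incomparable $x,y$ with $\pi(x)<\pi(y)$, consider the interval of positions $[\pi(x),\pi(y)]$.
Move the transactions $z\succeq x$ in this interval to its end, keeping the relative order within both parts.
The result is valid.
Every transaction in the interval changes position: those with $z\succeq x$ move later because $y$ passes them, and the others move earlier because $x$ passes them.

These intervals cover the positions of all movable transactions.
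Take a minimal subfamily with the same union and sort it by left endpoint.
By minimality, its odd-numbered intervals are pairwise disjoint, and so are its even-numbered intervals.
One of these two families covers at least half of the movable transactions.
Rearranging all of its intervals gives a valid ordering that differs from $\pi$ in all of their positions.
There can be at most $m$ such positions. \qed

\section{Proof of Claim~\ref{c:general}}\label{a:general}
We use the standard construction of an Auerbach basis, also known as a barycentric spanner~\cite{AK04}.
Let $f_1,\ldots,f_r$ be a basis for the span of the functions $\ones_E$, $|E|=s$, restricted to $A$.
Counting placements gives $r\le\binom ns^2s!$.
Choose $\pi_1,\ldots,\pi_r\in A$ to maximize $|\det(f_i(\pi_j))|$.
The maximum is positive.
By Cramer's rule, each $\pi\in A$ has coefficients $c_j\in[-1,1]$ such that $f(\pi)=\sum_jc_jf(\pi_j)$ for every $f$ in the span.
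For nonnegative $f$ this gives $f(\pi)\le\sum_jf(\pi_j)$.
The uniform lottery on the $\pi_j$ thus shows that $K_s(A)\le r$.

For the second statement, let $N\le2m$ be the number of movable transactions.
If $N\ge s$, then $r\le\binom Ns^2s!\le s!(2em/s)^{2s}$.
If $N<s$, then $r\le|A|\le s!$. \qed

\section{Proof of Claim~\ref{c:upper}}\label{a:upper}
For (a) and (b), it suffices to construct the list.
Indeed, if $\mu$ is uniform on such a list $\mathcal L$ and $f=\sum_{|E|=s}c_E\ones_E$ with $c_E\ge0$, then
\[
|\mathcal L|\cdot\Expect\nolimits_\mu[f]\ \ge\sum_{E\text{ feasible}}c_E\ \ge\ \max_Af .
\]
We restrict $P$ to its $N\le2m$ movable transactions.
The induced poset arises from the same rule.
If $N<s$ we list all valid orderings, so assume that $N\ge s$.

\paragraph{Feasibility.}
Adjoin to $P$ a least element $\bot$ and a greatest element $\top$.
For a subset $W$ of the enlarged poset, define its hull
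\[
H(W)=\{y:u\preceq y\preceq v\text{ for some }u,v\in W\}.
\]
Write a placement as $(x_1,p_1),\ldots,(x_k,p_k)$ with $p_1<\cdots<p_k$.
Put $(x_0,p_0)=(\bot,0)$ and $(x_{k+1},p_{k+1})=(\top,N+1)$.
A \emph{window} is a pair $(a,b)$ with $0\le a<b\le k+1$.
Its \emph{entries} are $x_a,\ldots,x_b$, and its \emph{slack} is
\[
\sigma_{ab}=p_b-p_a+1-|H(\{x_a,\ldots,x_b\})|.
\]
The window $(0,k+1)$ always has slack zero.
We call the other windows \emph{proper}.
An \emph{inversion} is a pair $a<b$ with $x_b\prec x_a$.

The following criterion is essentially known; see~\cite{DD85} and, for placements that form a chain, \cite[Thm.~1.11]{CPP23}.
We include a proof.

\begin{lemma}\label{l:hall}
A placement is feasible if and only if it has no inversion and all of its slacks are nonnegative.
\end{lemma}
\begin{proof}
For necessity, note that a valid ordering satisfying the placement puts the hull of each window in positions $p_a,\ldots,p_b$.

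For sufficiency, let $\alpha(y)=\max\{i:x_i\preceq y\}$ and $\beta(y)=\min\{i:y\preceq x_i\}$.
Both are monotone in $y$.
As there is no inversion, $\alpha(y)\le\beta(y)$ and $\alpha(x_i)=\beta(x_i)=i$.
Allow $y$ the positions in $[p_{\alpha(y)},p_{\beta(y)}]$.
Any element whose allowed interval lies in $[p_a,p_b]$ belongs to $H(\{x_a,\ldots,x_b\})$, so there are at most $p_b-p_a+1$ such elements.
Every union of allowed intervals is a disjoint union of intervals of this form.
Hall's theorem therefore gives a bijection $\pi$ to $\{0,\ldots,N+1\}$ that uses only allowed positions.

Fix a linear extension $\rho$, and choose such a $\pi$ to maximize $\sum_y\rho(y)\pi(y)$.
Suppose that $y\prec z$ and $\pi(y)>\pi(z)$.
By monotonicity, exchanging their positions is allowed, and it increases the sum.
This is impossible, so $\pi$ is a linear extension.
\end{proof}

\paragraph{Types under unanimity.}
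Let $\rho_1,\ldots,\rho_d$ be the validators' orderings.
We will partition the feasible placements of size $s$ into groups such that the union of each group is a feasible placement.
One ordering per group then gives the list.

For each feasible $E$ of size $s$, choose a proper window $(a,b)$ of least slack.
We treat the placements for which $b\le s$.
The others have $a\ge1$ and are treated by reversing all orders, which doubles the bound.
Call $x_b$ the \emph{pivot} of $E$.
Let $\Delta$ be the power of two with
\[
\Delta\le\sigma_{ab}+1<2\Delta .
\]
If $s\ge2$, there is a proper window $(a',b')$ with $a'<b<b'$.
Choose one of least slack, and let $\Gamma$ be the power of two with $\Gamma\le\sigma_{a'b'}+1<2\Gamma$.
If $s=1$, let $\Gamma$ be the largest power of two not exceeding $N$, and omit $(a',b')$.
In both cases $1\le\Delta\le\Gamma\le N$.

Put $\delta=\lceil\Delta/(4d)\rceil$ and $\gamma=\lceil\Gamma/(4d)\rceil$.
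Cut $\rho_1$ into consecutive blocks of size $\gamma$, and each other $\rho_i$ into consecutive blocks of size $\delta$, allowing the last block to be shorter.
A \emph{cell} is a nonempty intersection $C=B_1\cap\cdots\cap B_d$ of one block from each ordering.
The \emph{type} of $E$ consists of
\[
a,\ b,\ a',\ b',\ \Delta,\ \Gamma,\qquad \tau=E\setminus\{(x_b,p_b)\},\qquad\text{the cell }C\text{ containing }x_b .
\]

\paragraph{Hulls within a type.}
Fix a type, and let $S\subseteq C$ be the set of pivots of its placements.
Let $r(z)\in[\delta]$ be the rank of $z$ within $C$ under $\rho_1$.
Put $Z=B_2\cup\cdots\cup B_d$, so that $C\subseteq Z$ and $|Z|\le(d-1)\delta$.
We need three facts about a nonempty set $R\subseteq C$.
\begin{enumerate}
\item[(i)] Every element of $H(R)$ lies in $C$, with rank between the least and greatest ranks in $R$.
\item[(ii)] Let $R\subseteq S$.
Suppose that $Y\subseteq\{x_0,\ldots,x_{b-1}\}$ and $z$ is the element of $R$ of greatest rank, or that $Y\subseteq\{x_{b+1},\ldots,x_{s+1}\}$ and $z$ is the element of least rank.
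Then $H(Y\cup R)\subseteq H(Y\cup\{z\})\cup Z$.
\item[(iii)] For any $Y$ and any $z\in C$, we have $H(Y\cup R)\subseteq H(Y\cup\{z\})\cup Z\cup B_1$.
\end{enumerate}
Fact (i) holds because each $B_i$ is an interval of $\rho_i$.
For (iii), an element outside $Z\cup B_1$ lies on one side of each block, so it compares in the same way with every member of $C$.

The two cases of (ii) are symmetric, so consider the first.
Let $u\preceq y\preceq v$ with $u,v\in Y\cup R$ and $y\notin Z$.
If $u\in R$, then $v\in R$, since the placements with pivot $u$ have no inversion.
Fact (i) would then give $y\in Z$.
Hence $u\in Y$, and we are done if $v\in Y$.
If $v\in R$, then $y$ precedes the whole block $B_i$ in $\rho_i$ for each $i\ge2$, and $\rho_1(y)\le\rho_1(v)\le\rho_1(z)$.
Thus $y\preceq z$, as required.

\paragraph{Groups.}
For $z\in S$, define
\[
g(z)=|H(\{x_a,\ldots,x_{b-1},z\})|,\qquad
h(z)=r(z)+\max\{g(z'):z'\in S,\ r(z')\le r(z)\}.
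\]
By (ii), $g(z')\le g(z)+|Z|$ whenever $r(z')\le r(z)$.
Therefore
\begin{equation}\label{eq:h}
0\le h(z)-g(z)\le d\delta,\qquad h(z)-h(z')\ge r(z)-r(z')\quad\text{if }r(z')\le r(z).
\end{equation}
The \emph{offset} of a placement is
\[
p_b-p_a+1-h(x_b)=\sigma_{ab}-\bigl(h(x_b)-g(x_b)\bigr).
\]
It is an integer in $[-d\delta,2\Delta]$, so it takes $O(\Delta)$ values.
A \emph{group} consists of all placements with a given type and offset.

We now show that the union $U$ of a group is feasible.
Within the group, the position of a pivot $z$ is $h(z)$ plus a constant, so $z$ determines its placement $E_z$.
If $\delta=1$, the cell has one element and there is nothing to prove.
Otherwise $\Gamma\ge\Delta>4d$, so $\delta\le\Delta/(2d)$ and $\gamma\le\Gamma/(2d)$.
It follows that
\begin{equation}\label{eq:room}
|Z|\le\Delta-1,\qquad |Z\cup B_1|\le\Gamma-1 .
\end{equation}
By~\eqref{eq:h}, the pivots occupy distinct positions in the order $\rho_1$.
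All of these lie strictly between $p_{b-1}$ and $p_{b+1}$, so $U$ is a placement.
Two pivots do not form an inversion because $\rho_1$ extends $P$.
Any other pair lies in some $E_z$, so $U$ has no inversion.

A proper window of $U$ is of one of four kinds.
\begin{itemize}
\item It contains no pivot. Then it is a window of each $E_z$, with the same slack.
\item Both ends are pivots. Then all entries are pivots, and the slack is nonnegative by (i) and~\eqref{eq:h}.
\item Exactly one end is a pivot $z$. The window of $E_z$ with the same ends is proper and has slack at least $\Delta-1$. By (ii), the other pivots reduce this by at most $|Z|$.
\item It contains pivots, but neither end is one. For any pivot $z$, the window of $E_z$ with the same ends is proper and has $z$ in its interior. Its slack is at least $\Gamma-1$. By (iii), the other pivots reduce this by at most $|Z\cup B_1|$.
\end{itemize}
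By~\eqref{eq:room}, every slack is nonnegative, and Lemma~\ref{l:hall} shows that $U$ is feasible.

\paragraph{Counting the groups.}
There are $O(1)$ choices of $a,b,a',b'$.
Fix these, together with $\Delta$ and $\Gamma$.
There are at most $N^{s-1}$ choices for the transactions of $\tau$.
The cells are nonempty and disjoint, so their number is
\[
O\left(\min\left\{N,\ \frac N\Gamma\left(\frac N\Delta\right)^{d-1}\right\}\right).
\]

Given these choices, there are $O(\Gamma N^{s-2})$ possibilities for the positions of $\tau$.
For $s=1$ this holds because $\Gamma>N/2$.
For $s\ge2$, fact (iii) shows that $|H(\{x_{a'},\ldots,x_{b'}\})|$ varies by $O(\Gamma)$ as the pivot ranges over $C$.
Since $0\le\sigma_{a'b'}<2\Gamma$, the difference $p_{b'}-p_{a'}$ takes $O(\Gamma)$ values.
The window $(a',b')$ is proper and neither end is the pivot.
Hence one of the $s-1$ positions of $\tau$ has $O(\Gamma)$ possible values once the others are fixed.

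Finally, there are $O(\Delta)$ offsets.
Put
\[
\theta=N^{-1/(d-1)},\qquad u=\frac{\Delta}{\theta N},\qquad \eta=\frac\Gamma N\le1 .
\]
Multiplying the counts, the number of groups with the given $\Delta$ and $\Gamma$ is
\[
O\left(N^{2s-3}\Delta\Gamma\min\left\{N,\frac{N^d}{\Gamma\Delta^{d-1}}\right\}\right)
=O\left(N^{2s}\,\theta\,\min\{u\eta,\ u^{2-d}\}\right).
\]
Both $u$ and $\eta$ range over geometric progressions of ratio two.
Suppose that $d\ge3$.
For $u\le1$ the minimum is at most $u\eta$.
For $u>1$ it is at most $(u\eta)^{1/3}(1/u)^{2/3}=(\eta/u)^{1/3}$.
Both double sums are bounded, so there are $O(N^{2s}\theta)$ groups.
If $d=2$, the minimum is at most one and there are $O(\log^2m)$ terms.
This proves (a).

\paragraph{Timestamps.}
Choose the window $(a,b)$, the pivot and $\Delta$ as above.
Sort the transactions by left endpoint, which gives a linear extension, and let the cells be its consecutive blocks of size $\Delta$.
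A type now consists of $a,b,\Delta,\tau$ and the cell $C$.
Let $r$ be the rank within $C$.
Fact (i) still holds.
The sets of strict predecessors increase along our sorted order, so $g$ is nondecreasing on $S$.
We therefore put $h=r+g$ and define offsets and groups as before.
There are again $O(\Delta)$ offsets.

As before, the union of a group is a placement without inversions.
Windows with no pivots or with only pivots have nonnegative slack.
Consider any other proper window, with entries $W=Y\cup R$, where $R$ is its set of pivots.
Let $v^-\in W$ have the least right endpoint and $v^+\in W$ the greatest left endpoint, placing $\bot$ and $\top$ at $-\infty$ and $+\infty$.
Every $y\in H(W)\setminus W$ satisfies $v^-\prec y\prec v^+$.
If both $v^-$ and $v^+$ are pivots, then $y\in C$ by (i).
Otherwise at most one of them is a pivot.
In either case, some $z\in R$ satisfies
\[
H(W)\subseteq H(Y\cup\{z\})\cup(C\setminus\{z\}).
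\]
The set $Y\cup\{z\}$ consists of the entries of a proper window of $E_z$.
That window spans no more positions than ours and has slack at least $\Delta-1\ge|C|-1$.
Our window therefore has nonnegative slack, and the union is feasible.

For each $\Delta$ there are $O(N^{2s-2})$ choices of $\tau$, $O(N/\Delta)$ cells and $O(\Delta)$ offsets.
Summing over the $O(\log m)$ values of $\Delta$ proves (b).

\paragraph{Odd majority.}
The quorum graph is a tournament, so its strongly connected components are linearly ordered.
The valid orderings permute each component freely.
Let $n_1,n_2,\ldots$ be the sizes of the components with more than one transaction.
Rotating each of them shows that $\sum n_i\le m$.
A feasible placement of size $s$ with $s_i$ transactions in component $i$ has probability $1/\prod_i(n_i)_{s_i}\ge1/(m)_s$ under the uniform lottery.
Summing over the placements in a local payoff proves (c). \qed

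\section{Proofs of Claims~\ref{c:quorum} and~\ref{c:lower}}\label{a:lower}
Call a family of feasible placements of size $s$ \emph{exclusive} if no valid ordering satisfies two of them.
If the family has $J$ members, every lottery satisfies one of them with probability at most $1/J$.
Taking its indicator as the payoff gives $\Kloc_s(A)\ge J$.

We construct exclusive families on at most $m$ transactions.
The remaining transactions, at least $t$ in number, are received first and in the same order by all validators.
Under the timestamp rule, they are given disjoint early intervals.
This makes the valid set $t$-intersecting and only shifts the positions in our placements.

\begin{lemma}\label{l:sep}
Let $X$ be a set of $M\ge2$ maximal elements of a poset $Q$.
Suppose that $|D(x)|=L$ for all $x\in X$, and that $|D(x')\setminus D(x)|\ge w\ge1$ for all distinct $x,x'\in X$, where $w$ is an integer.
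Then the disjoint union of $s$ copies of $Q$ has an exclusive family of size $s!\,M^sL^{s-1}w$.
\end{lemma}
\begin{proof}
Choose $x_1,\ldots,x_s$, one from each copy of $X$, taking the copies in any order.
Choose positions with
\[
jL\le p_j<(j+1)L\quad(j<s),\qquad sL\le p_s<sL+w .
\]
These positions exist because $|Q|\ge L+w$.
This gives the stated number of distinct placements.

To see that each is feasible, list $D(x_1)\setminus\{x_1\},\ldots,D(x_s)\setminus\{x_s\}$ and then the remaining elements other than the $x_j$, each part in a valid order.
Insert each $x_j$ at position $p_j$.
It follows $p_j-j\ge j(L-1)$ elements of the list, which include all of its predecessors.
It has no successors, so the result is valid.

Suppose that a valid ordering satisfies two different placements in the family.
They cannot use the same set of transactions, so the second uses some $x'$ that is not among the transactions $x_1,\ldots,x_s$ of the first.
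The first $sL+w-1$ positions must then contain $D(x_1)\cup\cdots\cup D(x_s)\cup D(x')$.
This set has at least $sL+w$ elements, a contradiction.
\end{proof}

\paragraph{Intermediate quorums.}
We first recall how to realize a subdivided graph by votes.
The four-voter construction comes from~\cite{DKNS01}; see also~\cite[Lemmas 4, 5 and 7]{BBG17}.

Let $G$ be a directed acyclic graph, and form $G'$ by inserting a new vertex into every edge.
The edges entering the new vertices form vertex-disjoint stars directed away from their centers.
Treat every vertex outside these stars as a trivial star.
One validator lists the stars in succession, with each center before its leaves.
A second reverses the order of the stars and the order of the leaves, still keeping each center first.
These two validators agree exactly on the star edges.
Two more validators treat the edges leaving the new vertices in the same way, with centers last.
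Each edge of $G'$ now has three votes, and every nonadjacent pair is tied.

Add $d-q-1$ pairs of mutually reversed orderings and $2q-d-2$ copies of a topological order of $G'$.
Both numbers are nonnegative for an intermediate quorum, and there are $d$ validators in all.
Each edge of $G'$ has $q$ votes, and every other ordered pair has at most $q-1$.
The quorum graph is therefore exactly $G'$.

We now build a graph from the Hadamard code.
Let $k=2^\ell\ge2$, and take the following vertices and edges.
\begin{itemize}
\item For $i\in\{1,2\}$, $u\in\mathbf F_2^\ell$ and $\beta\in\mathbf F_2$, take a directed path $W_{i,u,\beta}$ on $k$ vertices.
\item For $i\in\{1,2\}$ and $v\in\mathbf F_2^\ell$, take a vertex $z_{i,v}$. For every $u$, it receives an edge from the last vertex of $W_{i,u,\langle u,v\rangle}$.
\item For $v_1,v_2\in\mathbf F_2^\ell$, take a vertex $x_{v_1,v_2}$ that receives edges from $z_{1,v_1}$ and $z_{2,v_2}$.
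\end{itemize}
This graph has $5k^2+2k$ vertices and $8k^2-4k$ edges.
Let $Q$ be the reachability order of its subdivision, so that $|Q|\le13k^2$.
The $M=k^2$ elements $x_{v_1,v_2}$ are maximal, and each has a down-set of size $L=4k^2+5$.

If $v\ne v'$, then $\langle u,v\rangle\ne\langle u,v'\rangle$ for exactly $k/2$ values of $u$.
Each such $u$ gives $2k$ elements that lie below $z_{i,v'}$ but not below $z_{i,v}$: a subdivided path and the new vertex joining it to $z_{i,v'}$.
These elements lie below no $z_{i',v''}$ with $i'\ne i$.
Lemma~\ref{l:sep} thus applies with $w=k^2$.
The disjoint union of $s$ copies is again a subdivided acyclic graph, and it has an exclusive family of size at least $s!\,k^{4s}$.

If $m\ge52s$, choose the largest power of two $k$ with $13sk^2\le m$.
Then $k\ge2$ and $k^2>m/(52s)$, which gives the required bound.
If $m<52s$, realize the graph with $m$ vertices and no edges.
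The placements of $s$ fixed transactions then form an exclusive family of size $(m)_s\ge s!$, which suffices.
This proves Claim~\ref{c:quorum}. \qed

\paragraph{Unanimity.}
Any finite subset of $\mathbf Z^d$, ordered coordinatewise, arises under unanimity.
Validator $i$ sorts by coordinate $i$ and breaks ties lexicographically.
A disjoint union of such posets is of the same form, since we can translate the parts by distinct large multiples of $(1,-1,0,\ldots,0)$.

Let $k\ge2$ and $w=k^{d-2}$, and let $e_1,\ldots,e_d$ be the standard basis.
Let $Q$ consist of the axis points $je_i$, for $i\in[d]$ and $j\in[dkw]$, together with
\[
X=\{wv:\ v\in\mathbf Z^d,\ v_1,\ldots,v_{d-1}\in[k],\ v_1+\cdots+v_d=dk\}.
\]
Then $M=|X|=k^{d-1}$ and $|Q|\le2d^2k^{d-1}$.
The points of $X$ have positive coordinates and equal coordinate sums, so they are maximal.
Each has a down-set of size $L=dkw+1\ge k^{d-1}$.
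For distinct $wv,wv'\in X$, some $i$ has $v'_i\ge v_i+1$.
At least $w$ points on that axis lie below $wv'$ and not below $wv$.

Lemma~\ref{l:sep} gives an exclusive family of size at least
\[
k^{(d-1)s}\,k^{(d-1)(s-1)}\,k^{d-2}=k^{2s(d-1)-1}.
\]
For large $m$, take $k=\lfloor(m/(2sd^2))^{1/(d-1)}\rfloor$.
This proves Claim~\ref{c:lower}(a).

\paragraph{Timestamps.}
Let $k=\lfloor m/4\rfloor$, with $m$ large enough that $k\ge s$.
Give transaction $c_i$ the interval $[i,i]$ for $i\in[2k]$.
For $j\in[k]$, give $x_j$ the interval $[k+j+\frac12,\,3k]$ and $y_j$ the interval $[0,3k]$.
The $c_i$ form a chain, the predecessors of $x_j$ are $c_1,\ldots,c_{k+j}$, and the $y_j$ are unconstrained.

Place any $s-1$ of the $y$'s in distinct positions in $[k]$, and place one $x_j$ at position $k+j+s$.
Exactly $k+j$ earlier positions remain, and they can and must be filled by $c_1,\ldots,c_{k+j}$.
The placement is therefore feasible.
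It can be recovered from any valid ordering that satisfies it, by reading up to the first of the $x$'s.
These $k\binom k{s-1}^2(s-1)!=\Omega(m^{2s-1})$ placements are thus exclusive, which proves (b).

\paragraph{Odd majority.}
Split $m$ transactions into nonempty blocks $X,Y,Z$.
Let three validators report $XYZ$, $YZX$ and $ZXY$, and let the rest form mutually reversed pairs.
The quorum graph on these transactions is strongly connected, so all of their orderings are valid.
The $(m)_s$ placements of $s$ fixed transactions are exclusive, which proves (c). \qed

\end{document}
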